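\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\qed}{\hfill\ensuremath{\Box}\par}
\newcommand{\pf}{\noindent{\bf Proof: \ }}
\newcommand{\rk}{\noindent{\bf Remark: \ }}
\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{cor}{Corollary}

\title{A Short Proof of the Capacity Region of Multi-Queue Multi-Server Systems with ON-OFF Connectivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the stability theorem of Halabian, Lambadaris and Lung on multi-queue multi-server systems with random ON-OFF connectivities. It covers the necessary condition, the sufficient condition for the AS/LCQ (Any Server/Longest Connected Queue) policy, and the bound on the average queue occupancy. The assumptions are those used in the original proof: the arrivals have bounded second moments, the connectivities and the mean arrivals of a slot do not depend on the current backlog, and the sufficient condition holds with a margin that is uniform in time. The proof rests on one observation. Under AS/LCQ, the queues holding at least \(n\) packets receive every server that is connected to any of them. Adding the stability conditions of these sets over \(n\) gives the negative drift.
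\end{abstract}

\section{Introduction}
A wireless system that shares orthogonal subchannels among buffered users can be modeled by parallel queues that compete for several servers. Because of fading, each link between a queue and a server is available in some time slots and not in others. The \emph{network capacity region} is the closure of the set of arrival rate vectors for which some allocation policy keeps the queues stable \cite{TE92,GNT}. A single policy that attains this region is called \emph{throughput optimal}.

For one server, the capacity region was found by Tassiulas and Ephremides \cite{TE93}. Halabian, Lambadaris and Lung \cite{HLL} treated any number of servers. They showed that the region is described by one inequality for each set of queues: the traffic entering the set cannot exceed the mean number of servers connected to it. They also proved that AS/LCQ, the ON-OFF case of the Maximum Weight policy of \cite{Javidi}, is throughput optimal, and they bounded its average occupancy.

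The proofs of sufficiency that we know follow two routes, both starting from a quadratic Lyapunov function. The first is the direct computation of \cite{HLL}. It sorts the queues, finds the probability that each server selects each queue, corrects for servers that find their queue already emptied, and sums by parts twice. The second compares the policy with a stationary randomized policy \cite{GNT,Neely}. That comparison is short, but one must also prove that the subset inequalities guarantee a suitable randomized policy. In \cite{HLL2} this link comes from determining the facets of the rate polytope. In \cite{SAV} it comes, for one server, from the max-flow/min-cut theorem. It can also be deduced from polymatroid theory \cite{Edmonds}.

In this paper, we keep only the two routine steps common to these routes, which are squaring the queue recursion and summing over time. Everything between them is replaced by one counting identity, equation (\ref{key}), which holds on every sample path. No selection probabilities, auxiliary policy or duality theorem are needed, and no queueing or drift lemma is imported. Under the assumptions of Section II, we obtain both theorems of \cite{HLL}, including the occupancy bound for arrival rates that vary in time with a uniform margin.

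The ingredients are classical. The squaring step is standard \cite{GNT}. Writing a vector as the sum of the indicators of its level sets is the layer-cake formula, which underlies the greedy algorithm of \cite{Edmonds} and the Lov\'asz extension \cite{Lovasz}. The summations by parts in \cite{HLL} are this formula in sorted coordinates, applied after the expectations have been computed. Nested sets of long queues also appear in drift arguments for stochastic matching \cite{JMRS} and load balancing \cite{RM}. Our contribution is the simplification that results from applying the formula to the \emph{offered} service \emph{before} taking expectations.

Section II gives the model and its assumptions. Section III states the stability conditions and discusses the hypotheses, and Section IV concludes. The two theorems are proved in the appendices.

\section{Model Description}
We use the model of \cite{HLL}, with \(L\) queues, \(K\) servers and time slots \(t=1,2,\dots\). We set \(G_{ik}(t)=1\) if queue \(i\) is connected to server \(k\) in slot \(t\), and \(G_{ik}(t)=0\) otherwise. A policy allocates each server to at most one queue connected to it, and the server removes one packet if one is available. Let \(S_i(t)\) be the number of servers allocated to queue \(i\), whether or not they find a packet. At the end of the slot, \(A_i(t)\) packets join queue \(i\). The queue lengths are thus nonnegative integers satisfying
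\begin{equation}\label{evol}
X_i(t)=\big(X_i(t-1)-S_i(t)\big)^+ +A_i(t),
\end{equation}
where \(z^+=\max\{z,0\}\). For \(Q\subseteq\{1,\dots,L\}\) we write \(A_Q(t)=\sum_{i\in Q}A_i(t)\), and similarly for other vectors.

We assume the following for all \(i\), \(k\) and \(t\).
\begin{itemize}
\item[(A1)] The matrix \(G(t)\) is independent of \(X(t-1)\). The variables \(G_{1k}(t),\dots,G_{Lk}(t)\) are independent, with means \(p_{1k},\dots,p_{Lk}\).
\item[(A2)] \(E[A_i(t)\mid X(t-1)]=E[A_i(t)]\), and \(E[A_i^2(t)]\le A_{max}^2<\infty\).
\item[(A3)] \(E[X_i(0)]<\infty\).
\end{itemize}
The independence properties in (A1) and (A2) are partly implicit in \cite{HLL}, where they are used in equations (22), (29) and (31). The arrivals may be nonstationary and correlated across queues, and \(X(t)\) need not be a Markov process.

\section{Stability of the System with ON-OFF Connectivities}
We first recall the notion of stability and the usual quadratic inequality. We then give the necessary condition and the sufficient condition.

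\subsection{Strong Stability}
\begin{defin}
The system is \emph{strongly stable} \cite{GNT}, or simply \emph{stable}, if
\[
\overline{X}:=\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\sum_{i=1}^L E[X_i(\tau)]<\infty .
\]
\end{defin}

\subsection{Lyapunov Drift}
Let \(V(x)=\sum_i x_i^2\). For nonnegative numbers \(z,s,a\) we have \(((z-s)^++a)^2\le (z-s)^2+2za+a^2\). Also \(\sum_iS_i^2(t)\le K^2\), because \(\sum_iS_i(t)\le K\). Hence (\ref{evol}) gives, under any policy,
\begin{align}
V(X(t))\le{}& V(X(t-1))+K^2+\sum_{i=1}^L A_i^2(t)\nonumber\\
&+2\sum_{i=1}^L X_i(t-1)\big(A_i(t)-S_i(t)\big).\label{square}
\end{align}

\subsection{Necessary Condition for Stability}
Let \(N_Q(t)\) be the number of servers connected to at least one queue of \(Q\) in slot \(t\). By (A1), its mean is
\begin{equation}\label{f}
f(Q):=E[N_Q(t)]=K-\sum_{k=1}^K\prod_{i\in Q}(1-p_{ik}).
\end{equation}
Only these servers can be allocated to \(Q\), so every policy satisfies
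\begin{equation}\label{cut}
S_Q(t)\le N_Q(t).
\end{equation}

\begin{theor}\label{nec}
Assume (A1)--(A3). If some policy makes the system stable, then for every \(Q\subseteq\{1,\dots,L\}\),
\[
\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t E[A_Q(\tau)]\le f(Q).
\]
\end{theor}
\pf See Appendix A.

This is Theorem 1 of \cite{HLL}, written so that the limit need not exist.

\subsection{Sufficient Condition for Stability}
In slot \(t\), AS/LCQ allocates every server that has a connected queue to a longest such queue. Lengths are read from \(X(t-1)\) and are not updated within the slot. The order of the servers and the breaking of ties are arbitrary. This policy attains equality in (\ref{cut}) on all \emph{level sets} of the backlog at once.

\begin{lem}\label{level}
Under AS/LCQ, \(S_Q(t)=N_Q(t)\) for every set of the form \(Q=\{i:X_i(t-1)\ge n\}\) with \(n\ge1\).
\end{lem}
\pf If a server is connected to a queue of length at least \(n\), then its longest connected queue also has length at least \(n\). \qed

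\begin{theor}\label{suf}
Assume (A1)--(A3), and suppose that
\begin{equation}\label{margin}
\delta:=\inf_{Q\ne\emptyset,\ t\ge1}\big\{f(Q)-E[A_Q(t)]\big\}>0 .
\end{equation}
Then AS/LCQ makes the system stable, and
\begin{equation}\label{bound}
\overline{X}\le\frac{L\,(LA_{max}^2+K^2)}{2\delta}.
\end{equation}
\end{theor}
\pf See Appendix B.

The bound in Theorem 2 of \cite{HLL} is (\ref{bound}) with \(K(2K-1)\) in place of \(K^2\). The maximum in its denominator is our \(-\delta\). Since \(K^2\le K(2K-1)\), that bound follows from (\ref{bound}).

\begin{cor}
For arrivals with constant means \(E[A_i(t)]=\lambda_i\), and under (A1)--(A3), the network capacity region is
\[
\Lambda=\{\lambda\ge0:\ \lambda_Q\le f(Q)\ \text{for all } Q\},
\]
and AS/LCQ is throughput optimal.
\end{cor}
\pf By Theorem \ref{nec}, the region lies in the closed set \(\Lambda\). Conversely, let \(\lambda\in\Lambda\). A queue with \(f(\{i\})=0\) has no connections and no arrivals, so it can be deleted. Then \(f(Q)>0\) for all nonempty \(Q\), and Theorem \ref{suf} applies to the rates \(\rho\lambda\) for every \(0\le\rho<1\). Let \(\rho\to1\). \qed

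\rk The proof uses (\ref{margin}) only through inequality (\ref{slack}) below. It therefore gives \(\overline X\le(LA_{max}^2+K^2)/(2\epsilon)\) for any \(\epsilon>0\) satisfying (\ref{slack}), which is the usual form of the Maximum Weight bound \cite{GNT}. The product formula in (\ref{f}) is not used in the proofs either. If the links are correlated and \(G(t)\) has a fixed law and is independent of \(X(t-1)\), both theorems hold with \(f(Q)=E[N_Q(t)]\).

\subsection{Discussion}
An example from \cite{HLL} shows why it helps to count offered service. Let the backlog be \(x=(2,1)\), with three servers connected to queue 1 and only the third connected to queue 2. AS/LCQ gives \(S=(3,0)\), so one server is wasted. The level sets are \(\{1,2\}\) and \(\{1\}\), and each is connected to three servers. Thus Lemma \ref{level} is exact despite the waste. It would fail for the actual departures \((2,0)\). Working with departures is what leads to the server-by-server correction and the extra term \(K(K-1)\) in \cite{HLL}.

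Two of our hypotheses are used in the proof in \cite{HLL} but are not spelled out in the statement there. Neither can be dropped. In both examples below, \(L=K=1\) and \(X(0)=0\), and the connectivities are i.i.d.\ with mean \(1/2\) and independent of the arrivals. Under any policy, \(X(t)\ge W(t)^+\), where \(W(t)=\sum_{\tau=1}^t(A(\tau)-G(\tau))\).

First, \cite{HLL} assumes \(E[A_Q(t)]<f(Q)\) for each \(t\) and takes the maximum of the difference over \(Q\) and \(t\) to be negative. This is (\ref{margin}). It follows from the strict inequalities whenever the maximum is attained, for instance with stationary arrivals. Otherwise the strict inequalities do not suffice. Take independent Bernoulli arrivals with means \(1/2-2^{-t}\). Then \(W(t)\) has bounded mean and variance asymptotic to \(t/2\), so \(E[X(t)]\to\infty\) by the central limit theorem.

Second, stationarity cannot replace the conditional mean property in (A2). Let \(A(t)=Z\) for all \(t\), where \(Z\) is a single Bernoulli variable with mean \(1/4\). Then \(\delta=1/4\), but \(E[X(t)]\ge\frac14E[W(t)\mid Z=1]=t/8\).

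\section{Conclusions}
Under (A1)--(A3), both stability conditions of \cite{HLL} come from the inequality \(S_Q(t)\le N_Q(t)\). Summing it over time gives the necessary condition. AS/LCQ makes it an equality on every level set of the backlog. Summing these equalities over the levels gives stability and the occupancy bound whenever the margin \(\delta\) is positive.

\appendices
\section{Proof of Theorem \ref{nec}}
\pf Let \(a(t)=\sum_{\tau=1}^tE[A_Q(\tau)]\), which is nondecreasing. By (\ref{evol}), (\ref{f}) and (\ref{cut}),
\[
E[X_Q(s)]\ge a(s)-sf(Q).
\]
Stability gives a constant \(C\) with \(\sum_{s<T}E[X_Q(s)]\le CT\) for all \(T\). Adding over the \(u\) slots \(s=t,\dots,t+u-1\), we get
\[
u\big(a(t)-(t+u)f(Q)\big)\le C(t+u).
\]
Divide by \(ut\) and let \(t\to\infty\). This gives \(\limsup_t a(t)/t\le f(Q)+C/u\), and \(u\ge1\) is arbitrary. \qed

\section{Proof of Theorem \ref{suf}}
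\pf Put \(\epsilon=\delta/L\) and \(B=LA_{max}^2+K^2\). For all \(t\) and all \(Q\), including the empty set,
\begin{equation}\label{slack}
E[A_Q(t)]-f(Q)\le-\epsilon|Q|.
\end{equation}
Condition on \(X(t-1)=x\), and let \(Q_n=\{i:x_i\ge n\}\). Queue \(i\) belongs to exactly \(x_i\) of the sets \(Q_1,Q_2,\dots\). Therefore, by Lemma \ref{level},
\begin{equation}\label{key}
\sum_{i=1}^L x_i\big(A_i(t)-S_i(t)\big)=\sum_{n\ge1}\big(A_{Q_n}(t)-N_{Q_n}(t)\big).
\end{equation}
By (A1), (A2) and (\ref{slack}), the conditional mean of the right side is at most \(-\epsilon\sum_n|Q_n|=-\epsilon\sum_ix_i\). Taking expectations in (\ref{square}) now gives
\[
E[V(X(t))]+2\epsilon\sum_{i=1}^LE[X_i(t-1)]\le E[V(X(t-1))]+B.
\]
If \(E[V(X(0))]<\infty\), all terms are finite by induction, and summing over time yields
\begin{equation}\label{final}
\frac1t\sum_{\tau=0}^{t-1}\sum_{i=1}^LE[X_i(\tau)]\le\frac{B}{2\epsilon}+\frac{E[V(X(0))]}{2\epsilon t}.
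\end{equation}
This proves (\ref{bound}) for every initial backlog with finite second moments, and in particular for every deterministic one.

\emph{Initial backlog with only a finite mean.} We repeat the argument without the lowest levels. We may assume that conditioning on \(X(0)\) in addition to \(X(t-1)\) does not change the law of \((G(t),A(t),S(t))\). Indeed, drawing this triple afresh in each slot from its conditional law given \(X(t-1)\) preserves the hypotheses and the law of each \(X(t)\).

Fix a positive integer \(R\), and put
\[
c=\big(\max_iX_i(0)-R\big)^+,\qquad Y_i(t)=(X_i(t)-c)^+ .
\]
Then \(Y_i(0)\le R\) and \(Y_i(t)\le(Y_i(t-1)-S_i(t))^++A_i(t)\), so (\ref{square}) holds for \(Y\). For \(n\ge1\), the level set of \(Y(t-1)\) at \(n\) is the level set of \(X(t-1)\) at \(n+c\), so (\ref{key}) holds for \(Y\) as well. Conditioning on \(X(0)\) and \(X(t-1)\), we obtain (\ref{final}) for \(Y\). Since \(X_i(t)\le Y_i(t)+c\), it follows that \(\overline X\le B/(2\epsilon)+L\,E[c]\). By (A3), \(E[c]\to0\) as \(R\to\infty\). \qed

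\end{document}
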